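# Copositivity Certificates for Z-Tensors: The Optimal Cost of Simplicial Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copositivity of a symmetric tensor can be certified by partitioning the standard simplex until the associated multilinear form is nonnegative on the vertices of every piece. We ask how small such a certificate can be for a copositive tensor $\eta\mathcal I-\mathcal B$ of order $m$ and dimension $n$, where $\mathcal B$ has positive entries. We show that every bisection rule needs at least $(n^{1-1/m}/e)^n$ simplices, however large $\eta$ is. For $m\ge n$ the optimum is exactly $n!$. For fixed $m$ and large $\eta$, we construct a rule with $(n!)^{1-1/m+o(1)}$ simplices, so the exponent is sharp. The same exponent governs the number of vertices: when $\eta$ is a sufficiently large constant multiple of the spectral radius of $\mathcal B$, and the entries of $\mathcal B$ are comparable, the best simplicial partition has $\exp(n^{1-1/m+o(1)})$ vertices.

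## 1 Introduction

Copositive tensors are the symmetric tensors whose forms are nonnegative on the nonnegative orthant [10]. They occur in polynomial optimization and in complementarity problems, and this has created a demand for tests of copositivity.

Bundfuss and Dür [4] gave a test for matrices based on simplicial partitions, which was developed further in [5, 12]. Chen, Huang and Qi [6] extended it to tensors. Their algorithm splits a simplex in two until the multilinear form is nonnegative on all tuples of vertices of each piece. Stronger tests on the pieces appear in [2, 7], and Nie, Yang and Zhang [9] gave a complete semidefinite algorithm. For forms with zeros, a certifying partition need not exist [11].

The first test family in [6] is $\eta\mathcal I-\mathcal B$, where $\mathcal B$ has positive entries. Such a tensor is copositive exactly when $\eta$ is at least the spectral radius $\rho(\mathcal B)$ [13], and it becomes strongly diagonally dominant as $\eta$ grows. Yet for $m=n=4$, Table 1 of [6] reports 63 iterations both at $\eta=\rho(\mathcal B)=64$ and at $\eta=74$. This suggests a question: *how much work remains if $\eta$ is as large as we like and every split is chosen in the best possible way?*

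We answer this question for the number of iterations and for the number of vertices. Scale the entries of $\mathcal B$ to lie in $[b,1]$, where $b>0$.

- Every bisection certificate has at least $(n^{1-1/m}/e)^n$ simplices, and $n!$ always suffice. If $m\ge n$, the optimum is $n!$ for every $\eta\ge\rho(\mathcal B)$ (Theorems 3.1 and 3.2).
- For fixed $m$ and $\eta\ge n^{2m}$, the optimum is $(n!)^{1-1/m+o(1)}$ (Theorem 4.1).
- For fixed $m\ge3$ and $b$, and $e^mn^{m-1}\le\eta\le n^{m-1+o(1)}$, the least number of vertices over all simplicial partitions is $\exp(n^{1-1/m+o(1)})$. For face-to-face partitions the upper restriction on $\eta$ is not needed (Theorems 5.1 and 5.2).

To our knowledge, the optimal cost of this test on these tensors has not been studied before. The lower bounds do not come from a small minimum or a complicated zero set. For $\eta\ge n^m$, just $n$ *overlapping* simplices pass the test and cover the standard simplex (Example 6.2).

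The closest earlier work on the vertex problem is in topology. To triangulate real projective space, Adiprasito, Avvakumov and Karasev [1] constructed subdivisions with subexponentially many vertices in which adjacent vertices have intersecting supports. Frankl, Pach and Pálvölgyi [8] reduced the count to $\exp(O(\sqrt{n\log n}))$ and proved a lower bound for the underlying set systems. This is essentially the case $m=2$ of our vertex problem, for which we claim no novelty. Section 5 extends their block construction and counting argument to higher order.

Section 2 fixes the notation. Section 3 contains the lower bound for bisection and the exact result for $m\ge n$. Section 4 presents the asymptotically optimal rule, and Section 5 treats general partitions. Examples and open questions follow in Sections 6 and 7.

## 2 Preliminaries

Let $m,n\ge2$ and $[n]=\{1,\dots,n\}$. We write $\mathcal I$ for the identity tensor, $\mathbf e_i$ for the unit vectors, $\mathbf 1_X$ for the indicator vector of $X\subseteq[n]$, and $S_0=\mathrm{conv}\{\mathbf e_1,\dots,\mathbf e_n\}$. For a real symmetric tensor $\mathcal A$ of order $m$ and dimension $n$, put
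$$\mathcal A[\mathbf u_1,\dots,\mathbf u_m]=\sum_{i_1,\dots,i_m\in[n]}a_{i_1\cdots i_m}(\mathbf u_1)_{i_1}\cdots(\mathbf u_m)_{i_m},\qquad \mathcal A\mathbf x^m=\mathcal A[\mathbf x,\dots,\mathbf x].$$
The vector $\mathcal A\mathbf x^{m-1}$ has entries $\mathcal A[\mathbf e_i,\mathbf x,\dots,\mathbf x]$. Tuples of vertices may always contain repetitions.

**Definition 2.1.** A simplex in $S_0$ *passes* if $\mathcal A[\mathbf u_1,\dots,\mathbf u_m]\ge0$ for all $m$-tuples of its vertices. A *certificate* is a finite family of passing $(n-1)$-simplices with disjoint relative interiors and union $S_0$. It is *face-to-face* if any two members meet in a common face, possibly empty.

A certificate proves that $\mathcal A$ is copositive [6, Theorem 4.1].

A *bisection* chooses a point inside an edge and forms two simplices, replacing one or the other endpoint by that point. There is no other way to split a simplex into two simplices. Indeed, if a hyperplane has $a\ge1$ vertices strictly on one side and $c\ge1$ strictly on the other, then the pieces have $n-c+ac$ and $n-a+ac$ vertices, which forces $a=c=1$.

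Let $T(\mathcal A)$ be the least number of simplices in a certificate obtained from $S_0$ by repeated bisection. A binary tree with $N$ leaves has $2N-1$ nodes. Hence, for copositive $\mathcal A$, the least number of iterations of [6, Algorithm 5.1] over all splitting rules is $2T(\mathcal A)-1$.

We call $\mathcal A$ a *full Z-tensor* if all its off-diagonal entries are negative. Up to a positive factor, such a tensor has the form
$$\mathcal A=\eta\mathcal I-\mathcal B,\qquad\text{with all entries of }\mathcal B\text{ in }[b,1],\quad b>0.\tag{2.1}$$
For nonnegative vectors $\mathbf u_j$, this gives
$$b\prod_j\|\mathbf u_j\|_1\ \le\ \eta\sum_{i=1}^n\prod_j(\mathbf u_j)_i-\mathcal A[\mathbf u_1,\dots,\mathbf u_m]\ \le\ \prod_j\|\mathbf u_j\|_1.\tag{2.2}$$
A family of nonnegative vectors is *good* if the supports of any $m$ of them have a common element. The left inequality in (2.2) yields the following fact.

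**Lemma 2.1.** *If a simplex passes for a full Z-tensor, then its vertices form a good family.*

It is convenient to describe bisections without normalizing. A *state* consists of $n$ *slots* carrying linearly independent nonnegative vectors $\mathbf w_1,\dots,\mathbf w_n$, called *labels*. It represents the simplex with vertices $\mathbf w_i/\|\mathbf w_i\|_1$. A *move* on slots $i\ne j$ has two outcomes: either $\mathbf w_i$ or $\mathbf w_j$ is replaced by $\mathbf w_i+\mathbf w_j$. This is a bisection.

A *strategy* is a finite binary tree of moves, and its *cost* is its number of leaves. Upper bounds on costs multiply when strategies are performed in succession.

The next lemma is insertion sort. Its outcomes are the familiar difference substitutions; see, e.g., [14].

**Lemma 2.2 (Sorting).** *Given $r$ slots with labels $\mathbf w_1,\dots,\mathbf w_r$, there is a strategy of cost $r!$ after which their labels are the partial sums $\mathbf w_{\pi(1)}+\dots+\mathbf w_{\pi(j)}$, $j\in[r]$, for a permutation $\pi$ depending on the outcome.*

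*Proof.* Suppose $j$ slots already carry partial sums $\mathbf s_1,\dots,\mathbf s_j$, and let $\mathbf w$ be the next label. Apply moves to $(\mathbf s_j,\mathbf w),(\mathbf s_{j-1},\mathbf w),\dots$ until $\mathbf w$ is replaced or the list is exhausted. With $\mathbf s_0=\mathbf 0$, the $j+1$ outcomes are
$$\mathbf s_1,\dots,\mathbf s_i,\ \mathbf s_i+\mathbf w,\dots,\mathbf s_j+\mathbf w\qquad(0\le i\le j).$$
Each is again a list of partial sums, so induction applies. ∎

We order sorted slots by the number of summands in their labels. Sorting disjoint teams of at most $r$ slots costs at most $r^n$ in total, and it multiplies the largest $1$-norm of a label by at most $r$.

## 3 Necessary size of a bisection certificate

The supports of the vertices do not depend on where the edges are cut. We may therefore move all the cuts to convenient positions before measuring volumes.

**Theorem 3.1.** *Every copositive full Z-tensor satisfies*
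$$T(\mathcal A)\ \ge\ n!\,\frac{\Gamma(1+1/m)^n}{\Gamma(1+n/m)}\ \ge\ \Big(\frac{n^{1-1/m}}{e}\Big)^n.$$
*If $m\ge n$, then $T(\mathcal A)\ge n!$.*

*Proof.* Take the tree of a bisection certificate. Label its root by $\mathbf e_1,\dots,\mathbf e_n$. Wherever the tree cuts an edge, perform the move on the corresponding two slots. By induction along the tree:

- every label is a nonnegative integer vector with the same support as the corresponding actual vertex;
- the labels at each node have determinant $\pm1$;
- the cones generated by the labels at the leaves cover $\mathbb R^n_+$.

Let $\mathbf w_1,\dots,\mathbf w_n$ be the labels at a leaf, and let $\mathbf y=\sum_j\mu_j\mathbf w_j$ with all $\mu_j\ge0$. By Lemma 2.1 and integrality,
$$\|\mathbf y\|_m^m=\sum_{j_1,\dots,j_m}\mu_{j_1}\cdots\mu_{j_m}\sum_{i=1}^n(\mathbf w_{j_1})_i\cdots(\mathbf w_{j_m})_i\ \ge\ \Big(\sum_j\mu_j\Big)^m.\tag{3.1}$$
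Put $\Omega=\{\mathbf y\ge\mathbf 0:\|\mathbf y\|_m\le1\}$. By (3.1), the part of $\Omega$ in the cone of this leaf lies in $\mathrm{conv}\{\mathbf 0,\mathbf w_1,\dots,\mathbf w_n\}$, which has volume $1/n!$. Hence there are at least $n!\,\mathrm{vol}(\Omega)$ leaves.

Dirichlet's formula gives $\mathrm{vol}(\Omega)=\Gamma(1+1/m)^n/\Gamma(1+n/m)$. The second inequality follows from $[0,n^{-1/m}]^n\subseteq\Omega$ and $n!\ge(n/e)^n$.

If $m\ge n$, all the labels at a leaf have a common support index $i$. Then $\|\mathbf y\|_\infty\ge y_i\ge\sum_j\mu_j$, and the same argument applies with $[0,1]^n$ in place of $\Omega$. ∎

The bound $n!$ is attained, even on the boundary of the copositive cone.

**Theorem 3.2.** *Every copositive full Z-tensor satisfies $T(\mathcal A)\le n!$. In particular, $T(\mathcal A)=n!$ when $m\ge n$.*

*Proof.* Let $\mathbf z$ minimize $\mathcal A\mathbf x^m$ subject to $\mathbf x\ge\mathbf 0$ and $\|\mathbf x\|_m=1$, with minimum $\lambda\ge0$. The form of $\mathcal A-\lambda\mathcal I$ is nonnegative on the orthant and vanishes at $\mathbf z$. Differentiating in the direction $\mathbf e_i$ gives
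$$(\mathcal A\mathbf z^{m-1})_i\ge\lambda z_i^{m-1}\ge0.$$
If $z_i=0$, the left side would be negative. Thus $\mathbf z$ is a positive vector.

Start from the labels $z_i\mathbf e_i$ and sort all the slots. At every leaf, the labels are the vectors $\mathbf z_X=\sum_{i\in X}z_i\mathbf e_i$ for a chain of sets $X$. For $X_1\subseteq\dots\subseteq X_m$ we have
$$\mathcal A[\mathbf z_{X_1},\dots,\mathbf z_{X_m}]\ \ge\ \mathcal A[\mathbf z_{X_1},\mathbf z,\dots,\mathbf z]=\sum_{i\in X_1}z_i(\mathcal A\mathbf z^{m-1})_i\ \ge\ 0,$$
because every additional term in the second expression involves an off-diagonal entry. So all $n!$ leaves pass. ∎

## 4 An asymptotically optimal bisection algorithm

We now show that the exponent $1-1/m$ in Theorem 3.1 is sharp. The goal is to make the labels good while sorting teams of only about $n^{1-1/m}$ slots. Polynomial interpolation supplies teams of this size with many common indices. However, the outcome of a sort may discard any given intersection, so a further round with teams of logarithmic size is needed to repair the losses.

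First, good families can be combined cheaply.

**Lemma 4.1 (Merging).** *Suppose the slots are partitioned into $\nu$ sets, each carrying a good family. There is a strategy of cost at most $(2\nu)^n$ after which all $n$ labels form a good family. It multiplies the largest $1$-norm of a label by at most $2\nu$.*

*Proof.* Consider two of the sets, $\Sigma$ and $\Sigma'$. As long as both contain a slot whose label has not yet been replaced, apply a move to one such slot from each. There are at most $|\Sigma|+|\Sigma'|$ moves, and each new label is the sum of two old ones.

At the end, all labels in one set, say $\Sigma$, have been replaced. Every label in $\Sigma\cup\Sigma'$ is then entrywise at least some old label of $\Sigma'$. Hence the new family is good. Merging in pairs for $\lceil\log_2\nu\rceil$ rounds proves the lemma. ∎

Fix $m$, and fix $\delta\le1/8$ with $1/\delta$ a positive integer. Define the constants
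$$\beta=2^{-m^2/\delta-m-2},\qquad\gamma^2=\frac{\delta^4}{256m},\qquad R=\Big\lceil\frac2{\beta\gamma^2}\Big\rceil+1,$$
$$\alpha=\delta\beta^R,\qquad D=\Big\lceil\frac{8m}{\delta\beta\alpha}\Big\rceil,\qquad p=\frac{\delta^{m+2}}{16\cdot8^m}.$$
In the rest of this section, $n$ is sufficiently large in terms of $m$ and $\delta$. Let $q$ be the largest prime with $Dq^m\le n$. The prime number theorem gives $Dq^m=(1-o(1))n$. Put
$$k=q^{m-1},\qquad d=\lceil\log_2n\rceil,\qquad r=md/\delta.$$

Let $P$ be the set of the $q^m$ polynomials of degree less than $m$ over $\mathbb F_q$. Regard $[D]$ as a subset of $\mathbb F_q$, and put $G=[D]\times\mathbb F_q$. For $g=(a,c)\in G$, the set $P_g=\{f\in P:f(a)=c\}$ has $k$ elements.

Given subsets $K_g\subseteq P_g$, define
$$H=\{(g_1,\dots,g_m)\in G^m:\ K_{g_1}\cap\dots\cap K_{g_m}\ne\emptyset\}.$$
We call a $j$-ary relation *$p$-dense on $U$* if it contains at least a proportion $p$ of every box $U_1\times\dots\times U_j$ with $U_i\subseteq U$ and $|U_i|\ge\beta|U|$.

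The next proof uses an energy increment, as in Szemerédi's regularity lemma.

**Lemma 4.2.** *Suppose $|K_g|\ge\delta k$ for all $g$. Then every $W\subseteq G$ with $|W|\ge\delta|G|$ contains a set $U$ with $|U|\ge\alpha|G|$ on which $H$ is $p$-dense.*

*Proof.* Give $P$ the uniform probability measure, and let $\|\cdot\|$ be the $L^2$ norm. For nonempty $U\subseteq G$, put
$$\phi_U=\frac q{|U|}\sum_{g\in U}\mathbf 1_{K_g}.$$
Then $\mathbb E\phi_U\ge\delta$. Each $P_g$ has measure $1/q$, and two distinct ones meet in measure at most $1/q^2$. Therefore
$$\|\phi_U\|^2\le1+q/|U|\le2\qquad\text{whenever }|U|\ge\alpha|G|,\tag{4.1}$$
since $\alpha|G|=\alpha Dq\ge4q$.

Call $U$ *stable* if $\|\phi_{U'}-\phi_U\|\le\gamma$ for all $U'\subseteq U$ with $|U'|\ge\beta|U|$. Suppose $|U|\ge\alpha|G|$ and $U$ is not stable. By averaging over subsets, we may take a violating $U'$ of size exactly $\lceil\beta|U|\rceil$. Then $t=|U'|/|U|$ lies in $[\beta,1/2]$, and $\phi_U=t\phi_{U'}+(1-t)\phi_{U\setminus U'}$. Consequently
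$$t\|\phi_{U'}\|^2+(1-t)\|\phi_{U\setminus U'}\|^2\ \ge\ \|\phi_U\|^2+\beta\gamma^2.$$
Passing to one of the two parts thus retains at least a proportion $\beta$ of $U$ and increases $\|\phi_U\|^2$ by at least $\beta\gamma^2$. Starting from $W$, $R$ such steps would contradict (4.1). So $W$ contains a stable set $U$ with $|U|\ge\alpha|G|$.

Let $U_1,\dots,U_m\subseteq U$ have sizes at least $\beta|U|$. The Paley–Zygmund and Chebyshev inequalities give
$$\Pr(\phi_U\ge\delta/2)\ge\frac{\delta^2}8,\qquad\Pr\big(|\phi_{U_j}-\phi_U|>\delta/4\big)\le\frac{\delta^2}{16m}.$$
Thus at least $\delta^2q^m/16$ polynomials $f$ satisfy $\phi_{U_j}(f)\ge\delta/4$ for all $j$.

For such an $f$, each $U_j$ has at least $\delta|U_j|/(4q)\ge2m$ elements $g$ with $f\in K_g$. So there are at least $\prod_j\big(\delta|U_j|/(8q)\big)$ tuples in $U_1\times\dots\times U_m$ with distinct entries and $f\in\bigcap_jK_{g_j}$. Each of these tuples prescribes the values of $f$ at $m$ distinct points, and hence determines $f$. Summing over $f$ gives at least $p\prod_j|U_j|$ members of $H$. ∎

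We next show that small random samples retain these intersections. The proof is a version of the Kleitman–Winston fingerprint argument.

**Lemma 4.3.** *Let $p'>0$, and let $L\subseteq U^j$ be $p'$-dense on $U$. Form each of $Y_1,\dots,Y_j$ from $d$ uniform draws from $U$, all draws being independent. Then*
$$\Pr\big(L\cap(Y_1\times\dots\times Y_j)=\emptyset\big)\le C(2\beta)^d,$$
*where $C$ depends only on $j$, $\beta$ and $p'$.*

*Proof.* If $j=1$, then $|U\setminus L|<\beta|U|$, and the claim follows.

Let $j>1$. The *link* of $u\in U$ is $\{v\in U^{j-1}:(u,v)\in L\}$. Let $L_t$ be the union of the links of the first $t$ draws for $Y_1$.

Suppose $L_t$ is not $(p'/2)$-dense, and fix a box witnessing this. Fewer than $\beta|U|$ elements have a link containing less than a proportion $p'$ of this box, since otherwise $L$ would not be $p'$-dense. Drawing any other element adds at least $(p'/2)\beta^{j-1}|U|^{j-1}$ tuples to $L_t$. This can happen at most $t_0=\lceil2/(p'\beta^{j-1})\rceil$ times.

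Hence, if $L_d$ is not $(p'/2)$-dense, at least $d-t_0$ draws were exceptional. Each draw is exceptional with conditional probability at most $\beta$, so this event has probability at most $2^d\beta^{d-t_0}$. If $L_d$ is $(p'/2)$-dense, apply the induction hypothesis to $L_d$ and $Y_2,\dots,Y_j$. ∎

**Lemma 4.4.** *Suppose $|U|\ge\alpha|G|$ and $H$ is $p$-dense on $U$. Then all but fewer than $r$ elements of $U$ can be partitioned into blocks of size $r$ with the following property. If each of $Z_1,\dots,Z_m$ has size $md$ and lies in some block, then $Z_1\times\dots\times Z_m$ meets $H$.*

*Proof.* Any such $Z_1,\dots,Z_m$ contain pairwise disjoint subsets $Y_j\subseteq Z_j$ of size $d$. So it suffices to treat pairwise disjoint $d$-sets, each lying in a block.

Order $U$ uniformly at random and cut it into consecutive blocks. There are at most $(n2^r)^m$ choices for the positions of $Y_1,\dots,Y_m$. For each choice, the $md$ elements are distributed as independent draws conditioned on being distinct. Since $|U|\ge q$ and $(md)^2=o(q)$, the conditioning event has probability at least $1/2$. By Lemma 4.3, the probability that some choice fails is at most
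$$2C\,n^m2^{mr}(2\beta)^d=2C\,n^m2^{-(m+1)d}\le 2C/n<1.\qquad∎$$

These lemmas lead to the following strategy. It is carried out on every branch, with later choices depending on earlier outcomes.

---

**Algorithm 4.1. Bisection of $S_0$ into simplices with good vertex families**

**Input:** the labels $\mathbf e_1,\dots,\mathbf e_n$.

1. Name $Dq^m$ of the slots $(f,a)$, where $f\in P$ and $a\in[D]$. Set the other slots aside. For each $f$, sort its $D$ slots. Their supports now have a common index, which we identify with $f$.
2. For each $g=(a,c)\in G$, sort the $k$ slots $(f,a)$ with $f\in P_g$. Set aside the first $\lceil\delta k\rceil-1$ of them. The remaining slots *belong to $g$*. Their supports all contain a set $K_g\subseteq P_g$ of size $\lceil\delta k\rceil$.
3. Apply Lemma 4.2 repeatedly to remove disjoint sets $U$ from $G$ until fewer than $\delta|G|$ elements remain. Divide each $U$ into blocks by Lemma 4.4. Set aside the slots belonging to elements outside all blocks.
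4. For each block, divide its slots into teams of size $r$, each team having one slot from every $g$ in the block. Sort each team and set aside its first $md-1$ slots.
5. Sort all the slots that have been set aside, as one team.
6. Apply Lemma 4.1 to the team of Step 5 and to the families of remaining slots, one family for each $U$.

**Output:** the simplices represented by the final states.

---

**Theorem 4.1.** *Fix $m\ge2$. Uniformly over tensors of the form (2.1) with $\eta\ge n^{2m}$,*
$$T(\mathcal A)=(n!)^{1-1/m+o(1)}\qquad(n\to\infty).$$

*Proof.* The lower bound is Theorem 3.1. For the upper bound we analyze Algorithm 4.1.

*The families in Step 6 are good.* After Step 4, the support of each remaining slot contains $\bigcup_{g\in Z}K_g$, for some subset $Z$ of its block with $|Z|=md$. By Lemma 4.4, any $m$ remaining slots coming from the same $U$ have a common support index. The team of Step 5 is good because its supports form a chain. There are at most $\nu=\lfloor1/\alpha\rfloor+1$ families.

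*Few slots are set aside.* Steps 1–4 set aside at most $o(n)$, $\delta n$, $\delta n+rk/\alpha$ and $\delta n$ slots, respectively. Since $rk=o(n)$, the total is at most $4\delta n$. Hence Step 5 costs at most $n^{4\delta n}$.

*The total cost.* Steps 1, 2, 4 and 6 cost at most $D^n$, $k^n$, $r^n$ and $(2\nu)^n$, and Step 3 makes no moves. As $k\le n^{1-1/m}$, the number of leaves is at most
$$\big(2\nu Dkr\,n^{4\delta}\big)^n\le n^{(1-1/m+5\delta)n}.$$

*Every leaf passes.* The final labels form a good family of nonnegative integer vectors. Their $1$-norms are at most $Dkr\cdot n\cdot2\nu\le n^2$. By (2.2), any $m$ of them satisfy
$$\mathcal A[\mathbf w_1,\dots,\mathbf w_m]\ge\eta-n^{2m}\ge0.$$

Since $\delta$ can be taken arbitrarily small, the theorem follows. ∎

Cutting the same edges at their midpoints gives the same supports. So the same number of simplices is achieved by midpoint bisection once $\eta$ is sufficiently large.

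## 5 Vertices of general simplicial partitions

Different simplices can share vertices, and hence share the inequalities to be checked. Bundfuss and Dür [5] exploit this for matrices. A certificate with $V$ vertices involves between $V$ and $V^m$ distinct inequalities, so it is natural to minimize $V$ as well.

Let $V(\mathcal A)$ be the least number of vertices of a certificate, and let $V^*(\mathcal A)$ be the minimum over face-to-face certificates. Clearly $V\le V^*$. In this section $m\ge3$ is fixed.

The following lemma uses a relabeling of vertices similar to that of Bliss and Su [3].

**Lemma 5.1.** *Consider a face-to-face certificate for a full Z-tensor, and write $X_{\mathbf u}$ for the support of a vertex $\mathbf u$. Every $\mathbf y\ge\mathbf 0$ can be written as $\sum_{\mathbf u}\mu_{\mathbf u}\mathbf 1_{X_{\mathbf u}}$, summed over the vertices of one simplex, with $\mu_{\mathbf u}\ge0$ and $\sum_{\mathbf u}\mu_{\mathbf u}\le\|\mathbf y\|_m$.*

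*Proof.* Send each vertex $\mathbf u$ to $\mathbf 1_{X_{\mathbf u}}/|X_{\mathbf u}|$, and extend affinely on each simplex. This gives a continuous self-map of $S_0$ that maps every face into itself. By a standard consequence of Brouwer's theorem, it is surjective. Rescaling gives the representation, and the inequality follows as in (3.1). ∎

**Theorem 5.1.** *Let $\mathcal A$ be a copositive tensor of the form (2.1), and let $h=\lfloor n/2\rfloor$. Then*

**(i)** $\log_2V(\mathcal A)\ge\frac12\,(bh^m/\eta)^{1-1/m}$;

**(ii)** $\log_2V^*(\mathcal A)\ge h^{1-1/m}$;

**(iii)** *every face-to-face certificate has at least $\big(n^{(1-1/m)/2}/e\big)^n$ simplices.*

*Proof.* Let $\kappa$ denote the right side of (i) or (ii). We show that every $h$-set $F\subseteq[n]$ contains the support of a vertex, of size at least $\kappa$. A uniformly random $F$ contains a given set of size at least $\kappa$ with probability at most $2^{-\kappa}$. So there must be at least $2^\kappa$ vertices. (This counting step is as in [8].)

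(i) Write $\mathbf 1_F/h=\sum_{\mathbf u}\lambda_{\mathbf u}\mathbf u$ as a convex combination of vertices of one simplex, with all $\lambda_{\mathbf u}>0$. Their supports lie in $F$. Let $k$ be the largest support size.

Draw $\mathbf u_1,\dots,\mathbf u_m$ independently from the distribution $\lambda$, and put $\pi_i=\Pr((\mathbf u_1)_i>0)$. Then $\sum_i\pi_i\le k$. Set
$$\theta=(2k)^{-1/(m-1)},\qquad J=\{i:\pi_i>\theta\},$$
so that $|J|\le k/\theta$. The probability that the $m$ supports share an index outside $J$ is at most
$$\sum_{i\notin J}\pi_i^m\le k\theta^{m-1}=\tfrac12.$$
When they share no such index, (2.2) gives $\sum_{i\in J}\prod_j(\mathbf u_j)_i\ge b/\eta$. Taking expectations yields
$$\frac b{2\eta}\le\frac{|J|}{h^m}\le\frac{k}{\theta h^m}.$$
Thus $(2k)^{m/(m-1)}\ge bh^m/\eta$, which says that $k\ge\kappa$.

(ii) Apply Lemma 5.1 to $\mathbf y=\mathbf 1_F$. The supports with $\mu_{\mathbf u}>0$ lie in $F$. If $k$ is the largest of their sizes, then $h=\sum\mu_{\mathbf u}|X_{\mathbf u}|\le kh^{1/m}$, so $k\ge\kappa$.

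(iii) Put $\tau=n^{1-1/m}$. Every $\mathbf y\in[0,n^{-1/m}]^n$ satisfies $\|\mathbf y\|_m\le1$ and $\|\mathbf y\|_1\le\tau$. Its representation in Lemma 5.1 therefore satisfies $\sum\mu_{\mathbf u}(1+|X_{\mathbf u}|/\tau)\le2$. By Hadamard's inequality, the points represented in this way by one simplex have volume at most
$$\frac1{n!}\prod_{\mathbf u}\frac{2\sqrt{|X_{\mathbf u}|}}{1+|X_{\mathbf u}|/\tau}\le\frac{\tau^{n/2}}{n!}.$$
So there are at least $n!\,n^{-n/m}\tau^{-n/2}\ge(\sqrt\tau/e)^n$ simplices. ∎

For the upper bound on vertices, we take a Minkowski sum of $m$ polytopes, one for each level of a tree.

**Theorem 5.2.** *Let $\mathcal A$ be of the form (2.1) with $\eta\ge e^mn^{m-1}$. For large $n$,*
$$\log V^*(\mathcal A)=O\big(n^{1-1/m}(\log n)^{1/m}\big),$$
*where the constant depends only on $m$.*

*Proof.* Put
$$s_1=\dots=s_{m-1}=s=\big\lceil(n/\log n)^{1/m}\big\rceil,\qquad s_m=\lceil n/s^{m-1}\rceil.$$
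Then $N=s_1\cdots s_m=(1+o(1))n$. Identify $[n]$ with a set of words in $[s_1]\times\dots\times[s_m]$.

Call $X\subseteq[n]$ *$\ell$-thin* if any two of its words that agree in their first $\ell-1$ letters also agree in letter $\ell$. Such a set has at most $N/s_\ell$ elements. Define
$$Q_\ell=\mathrm{conv}\{s_\ell\mathbf 1_X:X\text{ is }\ell\text{-thin}\},\qquad Q=Q_1+\dots+Q_m.$$

The empty set and all singletons are $\ell$-thin. So $Q\subseteq\mathbb R^n_+$ contains a neighborhood of $\mathbf 0$ in the orthant. Its facets that avoid $\mathbf 0$ therefore project radially onto a polytopal subdivision of $S_0$. Refine this subdivision to a face-to-face triangulation without new vertices, for instance by pulling.

*The number of vertices.* To specify an $\ell$-thin set, choose for each prefix of length $\ell-1$ the next letter and a set of completions. The logarithm of the number of choices is at most
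$$s^{\ell-1}\log s_\ell+(N/s_\ell)\log2=O\big(n^{1-1/m}(\log n)^{1/m}\big).$$
Each vertex of $Q$ is a sum of vertices of the $Q_\ell$, which gives the stated count.

*Every simplex passes.* Fix a facet avoiding $\mathbf 0$. Its outer normal $\mathbf y$ has a positive entry. Each of its vertices has the form $\sum_\ell s_\ell\mathbf 1_{X_\ell}$, where $X_\ell$ maximizes the weight $\sum_{i\in X}y_i$ among $\ell$-thin sets. We claim that *any* such maximizers $X_1,\dots,X_m$ have a common element, even if they come from different vertices.

Call a prefix *live* if some word $i\in[n]$ extending it has $y_i>0$. The empty prefix is live. Let $w$ be a live prefix of length $\ell-1$. The thinness constraints for different prefixes of this length are independent. Hence the part of $X_\ell$ extending $w$ has positive weight, and all of it extends one live prefix $w'$ of length $\ell$. By maximality, $X_\ell$ contains every word $i$ extending $w'$ with $y_i>0$. Passing from $w$ to $w'$ for $\ell=1,\dots,m$, we reach a word of positive weight that lies in every $X_\ell$. This proves the claim.

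Now let $\mathbf v_1,\dots,\mathbf v_m$ be vertices of the facet. Apply the claim to each of the $m!$ bijections between these $m$ vectors and the $m$ levels. This gives $\sum_i\prod_j(\mathbf v_j)_i\ge m!\,N$. Also $\|\mathbf v_j\|_1\le mN$. By (2.2),
$$\mathcal A[\mathbf v_1,\dots,\mathbf v_m]\ge\eta\,m!\,N-(mN)^m.$$
This is nonnegative for large $n$, because $m^m/m!<e^m$ and $N=(1+o(1))n$. ∎

**Corollary 5.1.** *Fix $m\ge3$ and $b>0$, and let $\mathcal A$ be of the form (2.1) with $\eta\ge e^mn^{m-1}$. Then $V^*(\mathcal A)=\exp(n^{1-1/m+o(1)})$. If also $\eta\le n^{m-1+o(1)}$, then $V(\mathcal A)=\exp(n^{1-1/m+o(1)})$.*

Since $bn^{m-1}\le\rho(\mathcal B)\le n^{m-1}$, the second assertion covers $\eta=K\rho(\mathcal B)$ for every constant $K\ge e^m/b$.

## 6 Examples

**Example 6.1.** When $m\ge n$, Theorem 3.2 gives the optimal number of iterations as $2\,n!-1$. The table compares this with counts reported for longest-edge bisection in [6, Tables 1 and 2].

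| $m$ | $n$ | $\mathcal B$ | $\eta$ | Reported in [6] | Optimal |
|---|---|---|---|---|---|
| 3 | 3 | all ones | 9 | more than 100 | 11 |
| 3 | 3 | all ones | 9.01 | 59 | 11 |
| 3 | 3 | all ones | 19 | 11 | 11 |
| 4 | 4 | all ones | 64 or 74 | 63 | 47 |
| 6 | 3 | random | $\rho(\mathcal B)+10$ | 27 | 11 |

In particular, the run with $\eta=19$ cannot be shortened by any splitting rule or by any increase of $\eta$.

**Example 6.2.** Let $\eta\ge n^m$ in (2.1). The $n$ simplices $\{\mathbf x\in S_0:x_i\ge1/n\}$ cover $S_0$, and each of them passes by (2.2). Thus $n$ overlapping simplices prove copositivity. For fixed $m$, every bisection certificate and every face-to-face certificate for the same tensor has $n^{\Omega(n)}$ simplices.

**Example 6.3.** Let $m\ge n=4$ and $\eta\ge4^m$ in (2.1). Each of the four regions $\{\mathbf x\in S_0:x_i=\max_jx_j\}$ is a projective image of a three-dimensional cube, so it can be cut into five tetrahedra. These pass by (2.2), since $x_i\ge1/4$ on the region. This gives a certificate with 20 simplices, whereas $T(\mathcal A)=24$. So some certificates allowed by [6, Theorem 4.1] are smaller than any that bisection can produce.

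## 7 Conclusions

We determined the optimal cost of simplicial bisection for full Z-tensors: exactly $n!$ simplices when $m\ge n$, and $(n!)^{1-1/m+o(1)}$ for fixed order and large diagonal. We also determined the exponent of the least number of vertices. The lower bounds concern the entrywise test of Definition 2.1. They show that a better splitting rule cannot replace a stronger test on the pieces, such as the Z-tensor test in [7].

Three questions remain open.

1. For fixed $m$ and $\eta$ close to $\rho(\mathcal B)$, our bounds place the bisection exponent only between $1-1/m$ and $1$.
2. The factor $(\log n)^{1/m}$ in Theorem 5.2 is not matched by our lower bound.
3. For $\eta\ge n^m$, our lower bounds give no information about partitions that are neither face-to-face nor produced by bisection.
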